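# Instance-optimal distributed mean estimation via hereditary discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated quantization reduces the error of distributed mean estimation when the clients' vectors are close to their mean. We determine how much any geometric structure in the data can reduce it. For $n\le d$ clients in dimension $d$ and a constant number of bits per coordinate, the optimal error on each dataset is, up to logarithmic factors, its squared Euclidean hereditary discrepancy divided by $n^2$. The lower bound holds for protocols that know every inner product and lack only the orientation of the data and the set of participating clients. The upper bound is attained by one unbiased, one-round, polynomial-time protocol that knows only a norm bound. Its competitive ratio is $O(\log^2 n)$, and this order is optimal. For smaller budgets, it is within $O(\log^3 n)$ of the best unbiased protocol. As a consequence, polynomial spectral decay gives error polynomially below the worst-case rate $1/n$, and lets distributed SGD match its uncompressed guarantee with $o(1)$ bits per coordinate.

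## 1 Introduction

In federated learning, a server repeatedly averages high-dimensional updates that clients send over slow links. With a constant number of bits per coordinate, the worst-case squared error of this average is of order $R^2/n$, where $R$ bounds the norms of the updates [19].

Suresh, Sun, Ro and Yu [20] showed that easier data can be exploited without side information. Their correlated quantization has error $O(\sigma_{\rm md}R/n+R^2/n^2)$, where $\sigma_{\rm md}$ is the average distance of the vectors from their mean. However, closeness to the mean is only one kind of structure. Updates may form clusters, lie near a subspace, or have a decaying spectrum while $\sigma_{\rm md}$ remains of order $R$. We ask which datasets are easy, and whether one protocol can exploit all of them.

**Distributed mean estimation.** A dataset is a tuple $x=(x_1,\dots,x_n)$ of vectors in $\mathbb R^d$ with $\|x_i\|\le R$ and mean $\bar x$. In a *$B$-bit protocol* $Q$, client $i$ sends a message determined by $x_i$ and public randomness $\omega$. For each $\omega$, the client's code is prefix-free, and its expected length is at most $B$ on every input. Private coins may be included in $\omega$. The server outputs $\hat x$, with error
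$$\mathcal E(Q,x)=\mathbb E\|\hat x-\bar x\|^2 .$$

**Instance optimality.** A protocol designed for a single dataset could hard-code the answer. We therefore ask the competitor to handle the family
$$\mathcal N(x)=\{(\mathbf 1_{i\in S}\,Ux_i)_{i\le n}:\ U\text{ orthogonal},\ S\subseteq[n]\},$$
and define
$$\mathrm{OPT}_B(x)=\inf_{Q}\ \sup_{y\in\mathcal N(x)}\mathcal E(Q,y),$$
where the infimum is over $B$-bit protocols. The competitor's clients and server know all the inner products $\langle x_i,x_j\rangle$. They do not know in advance the orientation of the data or who will drop out. We write $\mathrm{OPT}^{\rm u}_B(x)$ when $Q$ must also be unbiased on $\mathcal N(x)$.

Subsets are needed for a meaningful comparison, since otherwise a dataset with mean zero would require no communication. Related subset-based benchmarks are used in private estimation [7].

Throughout, $n\ge2$ and $\log$ has base two. The letters $c,C$ denote positive constants that depend only on their subscripts.

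## 2 Related Works

Several protocols improve on the worst-case rate when the vectors are close together. Some use a known distance bound or side information [6, 14]. Others correlate the encoders [17, 20, 21], or give the decoder a scalar measure of correlation [9, 10]. Vardhan and Mazumdar [22] bound the error by a dissimilarity term plus a term that decays exponentially in $n$. Without side information, these guarantees are no better than $R^2/n$ when the deviation is of order $R$. Distributed source coding treats richer dependence, typically for a source distribution known to the code designer [11].

Hereditary discrepancy was introduced by Lovász, Spencer and Vesztergombi [13]. It characterizes the error of differentially private linear queries up to logarithmic factors [15, 16]. To our knowledge, it has not been connected to communication-constrained mean estimation. Larsen [12] relates its Euclidean version to eigenvalues, and our Theorem 3 is a variant of his comparison.

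Our protocol combines sketched regression [18], the permuted assignment of coordinates in PermK [21], and the difference estimator of survey sampling [4], which also appears in [14]. Its analysis uses leave-one-out symmetrization [8]. The lower bounds draw on sub-Gaussian information bounds [1], the independence argument of [20, Lemma 1], and the division of information among scales in [3].

## 3 Our Contributions

The Euclidean hereditary discrepancy of a dataset is
$$\operatorname{herdisc}(x)=\max_{S\subseteq[n]}\ \min_{\varepsilon\in\{\pm1\}^S}\Big\|\sum_{i\in S}\varepsilon_ix_i\Big\|.$$
For comparison, independent quantization has error of order $n^{-2}\sum_i\|x_i\|^2$, which corresponds to random signs. We show that the optimal error corresponds to the best signs, although no client sees another client's vector.

Smaller budgets need a related quantity. For $i\in T\subseteq[n]$, let
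$$\rho_i(T)=\operatorname{dist}\big(x_i,\operatorname{span}\{x_j:j\in T\setminus\{i\}\}\big),\qquad h(T)=\sum_{i\in T}\rho_i(T)^2 .$$
Let $H_k=H_k(x)$ be the maximum of $h(T_1)+\dots+h(T_k)$ over disjoint, possibly empty, sets $T_1,\dots,T_k$. We call our protocol *imputed quantization* (IQ).

**Theorem 1.** *Let $n\le d$, and let $x$ be any dataset with $R/n\le\max_i\|x_i\|\le R$.*

*(a) Fix $b>0$. If $B=bd$ and $d\ge d_0(b)$, then*
$$c_b\,\frac{\operatorname{herdisc}(x)^2}{n^2\log n}\le \mathrm{OPT}_B(x)\le C_b\log^2 n\,\frac{\operatorname{herdisc}(x)^2}{n^2},$$
*and $\mathcal E(\mathrm{IQ},x)\le C_b\log^2 n\cdot\mathrm{OPT}_B(x)$.*

*(b) If $C\log n\log d\le B\le d$ and $k=\lceil d/B\rceil$, then*
$$c\,\frac{kH_k}{n^2\log n}\le \mathrm{OPT}^{\rm u}_B(x)\le C\log^2 n\,\frac{kH_k}{n^2},$$
*and $\mathcal E(\mathrm{IQ},x)\le C\log^3 n\cdot\mathrm{OPT}^{\rm u}_B(x)$.*

The following consequences, for $B=d\ge n$, are derived in Section 5. IQ is not told which case applies.

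| Structure of the data | Error of IQ, up to $O(\log^2 n)$ |
|---|---|
| Standard deviation $\sigma$ | $\sigma^2/n+R^2/n^2$ |
| Root mean square distance $\sigma_r$ from $r$ centers or an $r$-dimensional subspace | $\sigma_r^2/n+rR^2/n^2$ |
| $j$th eigenvalue of $\frac1n\sum_i x_ix_i^\top$ at most $R^2j^{-\alpha}$, for fixed $\alpha>1$ | $R^2n^{-2+1/\alpha}$ |
| Step vectors $x_i=R(e_1+\dots+e_{l_i})/\sqrt d$ | $R^2/n^2$ |

In the last three rows the deviation can be of order $R$, so bounds based on deviation give only $R^2/n$.

**Lower bounds.** For every sufficiently large constant $b$, the competitive ratio $\log^2 n$ in part (a) is optimal (Theorem 7). Interactive protocols that know who participates also obey a discrepancy lower bound, if they must handle linear contractions of the data (Theorem 6).

**Distributed optimization.** Consider a convex $L$-smooth function on a ball of radius $D$. In each round, $n\le d$ clients draw independent unbiased stochastic gradients of norm at most $R$ from a common oracle. Suppose that at every point their covariance has trace at most $\sigma^2$ and $j$th eigenvalue at most $R^2j^{-\alpha}$, where $\alpha>1$. The eigenvectors are unknown and may change from point to point.

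**Corollary 1.** *Let $B$ be as in Theorem 1(b), and suppose $K=\lceil d\log n/B\rceil\le n$. After $\tau$ rounds, projected SGD with IQ and a suitable step size has expected excess loss*
$$O\Big(\frac{LD^2}{\tau}+\frac{D\Delta}{\sqrt\tau}\Big),\qquad \Delta^2=\frac{\sigma^2}{n}+C_\alpha R^2\Big(\frac Kn\Big)^{2-1/\alpha}.$$

Without compression, $\Delta^2=\sigma^2/n$. Thus, for $\sigma$ of order $R$, compression is asymptotically free whenever $K=o(n^{(\alpha-1)/(2\alpha-1)})$. In the guarantee of [20], the quantization term $\sigma R/n$ is always at least the statistical term.

## 4 A Toy Example

Suppose the vectors are evenly spaced on a unit circle in an unknown plane. Their mean deviation is $1$, so the bound for correlated quantization is of order $1/n$.

Any two linearly independent vectors in this dataset determine the others, once the coefficients are known. Linear relations survive linear maps, so the server can learn these coefficients from a short common sketch. It then needs only two accurate reports of each coordinate to fill in that coordinate for everyone. Different clients can report different coordinates, which spreads the communication evenly.

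On general data, the filled-in values have errors that could add coherently. We therefore ask each client for one more random block of coordinates. This turns the errors into independent, mean-zero noise. Its variance measures how well a vector is predicted by a random sample of the others, and $H_k$ controls this quantity.

## 5 Imputed Quantization

Assume $B\le d$; with a larger budget, IQ uses only $d$ bits. For a sufficiently large constant $C_0$, put
$$m=\Big\lfloor\frac{B}{C_0\log n}\Big\rfloor,\quad J=\Big\lceil\frac dm\Big\rceil,\quad a=\min\Big\{\Big\lfloor\frac nJ\Big\rfloor,\Big\lfloor\frac m{16}\Big\rfloor-1\Big\},\quad \epsilon=n^{-3},\quad \eta=3\epsilon R\sqrt n .$$
Pad each vector with zeros and split it into blocks $x_i[1],\dots,x_i[J]\in\mathbb R^m$.

For $v\in\mathbb R^m$ with $\|v\|\le2R$, let $\nu$ be the least positive multiple of $R/\sqrt J$ that is at least $\|v\|$. Define $q(v)$ by stochastically rounding each coordinate to a multiple of $\epsilon\nu/\sqrt m$. Then
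$$\mathbb E\,q(v)=v,\qquad \|q(v)-v\|\le\epsilon\big(\|v\|+R/\sqrt J\big).\tag{1}$$

> **Algorithm 1: IQ**
>
> *Public randomness, drawn independently:* an $m\times d$ matrix $\Pi$ with i.i.d. $N(0,1/m)$ entries; disjoint sets $A_1,\dots,A_J$ of size $a$, taken consecutively from a random permutation of $[n]$; and uniform indices $t_1,\dots,t_n\in[J]$.
>
> *Client $i$ sends, using independent roundings:*
>
> 1. $s_i=q(\Pi x_i)$, where $\Pi x_i$ is first projected onto the ball of radius $2R$;
> 2. $g_i=q(x_i[t])$, if $i\in A_t$ for some $t$;
> 3. $z_i=q(x_i[t_i])$.
>
> *The server proceeds as follows.*
>
> 4. For each $i$ and each $A=A_t$, let $\theta^{i,A}=e_i$ if $i\in A$. Otherwise, let $\theta^{i,A}$ minimize $\|s_i-\sum_{j\in A}\theta_js_j\|^2+\eta^2\|\theta\|^2$.
> 5. Define $y_i$ by $y_i[t]=\sum_{j\in A_t}\theta^{i,A_t}_jg_j$.
> 6. Obtain $\hat x_i$ from $y_i$ by adding $J(z_i-y_i[t_i])$ to block $t_i$.
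>
> *Output:* $\frac1n\sum_i\hat x_i$, with the padding removed.

**Theorem 2.** *Let $C\log n\log(nd)\le B\le d$ and $K=\lceil d\log n/B\rceil$. IQ is unbiased, runs in polynomial time, and never sends more than $B$ bits per client. For every dataset,*
$$\mathcal E(\mathrm{IQ},x)\le C\Big(1+\frac nd\Big)\frac{KH_K}{n^2}+\frac{CKR^2}{n^5}.$$

The next two results make this bound explicit. Write $G_S$ for the Gram matrix of $(x_i)_{i\in S}$, and let $\Lambda=\max_{S\ne\emptyset}|S|\lambda_{\min}(G_S)$.

**Lemma 1.** *(i) We have $H_k\ge\max_i\|x_i\|^2$ and $H_k\le\lceil k/l\rceil H_l$. Moreover, $H_k$ does not increase when vectors are replaced by zero, or when a common linear map of norm at most one is applied.*

*(ii) For every subspace $V$ of dimension $r$,*
$$H_k\le2krR^2+2\sum_{i}\operatorname{dist}(x_i,V)^2 .$$

**Theorem 3.** *For every dataset,*
$$\Lambda\le H_1\le2\pi e\operatorname{herdisc}(x)^2\le2\pi e\,(1+\ln n)\Lambda .$$

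The proofs are in Appendices A and B. The first three rows of the table follow from Lemma 1(ii), with $r=\lceil n^{1/\alpha}\rceil$ in the third. For the fourth, sorting any subset by $l_i$ and alternating signs gives $\operatorname{herdisc}(x)\le R$.

Some dependence on $n/d$ in Theorem 2 is necessary. Indeed, $H_1\le2dR^2$ always holds, whereas the worst-case error is of order $R^2/n$. On unstructured data with $B=d\ge n$, the trivial bound $H_K\le nR^2$ gives $O(R^2\log n/n)$, one logarithm above the worst-case optimum.

## 6 Lower Bounds

The first three bounds hold for each individual dataset and place no restriction on the form of the quantizers.

**Theorem 4.** *For every dataset and every $B$,*
$$\mathrm{OPT}_B(x)\ge\frac18\Big(16^{-B/d}-\frac2d\Big)\frac{H_1}{n^2}.$$

For example, take $\lfloor n^{1/\alpha}\rfloor$ orthogonal vectors of norm $R$ and let the remaining vectors be zero. Then Theorem 4 shows that the third row of the table is minimax optimal up to logarithms.

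**Theorem 5.** *For every dataset and every integer $1\le k\le d/(40B)$,*
$$\mathrm{OPT}^{\rm u}_B(x)\ge\frac dB\cdot\frac{H_k}{48^2(1+\ln n)\,n^2}.$$

In an *interactive* protocol, clients write bits on a public blackboard over any number of rounds. The server computes its output from the transcript and $\omega$.

**Theorem 6.** *Fix $b>0$ and let $d\ge d_0(b)$. Every dataset has a nonempty subset $S$ with the following property. Consider any interactive protocol for the clients in $S$ that uses at most $bd|S|$ expected bits in total on every input. There is a linear map $A$ with $\|A\|\le1$ such that, on the inputs $(Ax_i)_{i\in S}$, the output $F$ satisfies*
$$\mathbb E\Big\|F-\sum_{i\in S}Ax_i\Big\|^2\ge\frac{4^{-b}\operatorname{herdisc}(x)^2}{18(1+\ln n)}.$$

For $x$ as in Theorem 1, IQ estimates every such sum with squared error $O_b(\log^2n)\operatorname{herdisc}(x)^2$, by the results of Section 5. It is therefore within $O_b(\log^3 n)$ of this interactive benchmark.

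Finally, a protocol that does not know the geometry must lose two logarithms.

**Theorem 7.** *There is an absolute constant $b_0$ such that the following holds for $b\ge b_0$ and $d\ge n\ge n_0(b)$. For every $bd$-bit protocol $Q$, there is a dataset with $\max_i\|x_i\|\ge R/6$ and*
$$\mathcal E(Q,x)\ge c_b\log^2n\cdot\max\Big\{\mathrm{OPT}_{bd}(x),\ \frac{\operatorname{herdisc}(x)^2}{n^2}\Big\}.$$

The proofs are in Appendices C and D. Appendix E deduces Theorem 1 and Corollary 1.

## 7 Conclusion

In high dimension, hereditary discrepancy determines the difficulty of each instance of distributed mean estimation at a constant bit rate, up to logarithmic factors. One simple protocol adapts to it with the optimal competitive ratio.

Three questions remain open. We do not characterize individual instances when $n\gg d$, or biased protocols when $B\ll d$. IQ also needs the individual messages, and we do not know how much of its gain survives secure aggregation.

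## A Proofs of Lemma 1 and Theorem 2

The appendices use four standard facts.

* **(F1)** If $M$ is positive definite, then $\min_{\beta:\,\beta_i=1}\beta^\top M\beta=1/(M^{-1})_{ii}$.
* **(F2)** If $\dim V=r$, the eigenvalues of $G_T$ after the $r$ largest sum to at most $\sum_{i\in T}\operatorname{dist}(x_i,V)^2$ (Eckart–Young).
* **(F3)** For an $m\times l$ standard Gaussian matrix with $l\le m$, each of the events $s_{\max}>\sqrt m+\sqrt l+t$ and $s_{\min}<\sqrt m-\sqrt l-t$ has probability at most $e^{-t^2/2}$ [5].
* **(F4)** If $Z\sim N(0,vI_D)$ and $I(Z;Y)\le B$ bits, every estimate of $Z$ from $Y$ has mean squared error at least $Dv\,4^{-B/D}$ (the Gaussian rate–distortion bound).

Note also that $\rho_i(T)^2=\min_{\beta:\,\beta_i=1}\beta^\top G_T\beta$, and that deleting other elements of $T$ cannot decrease $\rho_i(T)$.

**Proof of Lemma 1.** For (i), a singleton gives the first bound. Grouping $k$ sets into batches of at most $l$ gives the second. Zeroing a vector has the same effect on $h$ as deleting it, and a contraction cannot increase any $\rho_i(T)$.

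For (ii), let $G=G_T$. By (F1), $1/[(G+R^2I)^{-1}]_{ii}\ge\rho_i(T)^2+R^2$. Hence
$$[G(G+R^2I)^{-1}]_{ii}\ge\frac{\rho_i(T)^2}{\rho_i(T)^2+R^2}\ge\frac{\rho_i(T)^2}{2R^2}.$$
Taking the trace and using (F2),
$$h(T)\le2R^2\sum_j\frac{\lambda_j(G)}{\lambda_j(G)+R^2}\le2rR^2+2\sum_{i\in T}\operatorname{dist}(x_i,V)^2 .$$
Now sum over $k$ disjoint sets. ∎

To handle finite precision, define $\tilde\rho_i(T)^2=\min_{\beta:\,\beta_i=1}\beta^\top(G_T+\eta^2I)\beta$.

**Lemma 2.** *If $A\subset[n]$ is a uniformly random set of size $a<n$, and $l=\lfloor n/(a+1)\rfloor$, then*
$$\mathbb E\sum_{i\notin A}\tilde\rho_i(A\cup\{i\})^2\le2H_l+2n^2\eta^2 .$$

*Proof.* Put $\tilde h(T)=\sum_{i\in T}\tilde\rho_i(T)^2$. By symmetry, the left side equals $\frac{n-a}{a+1}\mathbb E\tilde h(T)$ for a uniform set $T$ of size $a+1$. Since $\frac{n-a}{a+1}\le l$, it is at most the expected sum of $\tilde h$ over $l$ disjoint random sets of that size.

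For any $T$, let $T'=\{i\in T:\tilde\rho_i(T)^2\ge2n\eta^2\}$. Since $\tilde\rho_i(T')\ge\tilde\rho_i(T)$ for $i\in T'$, (F1) gives
$$\operatorname{tr}(G_{T'}+\eta^2I)^{-1}\le\frac1{2\eta^2}.$$
Thus $G_{T'}\succeq\eta^2I$, and so $\tilde\rho_i(T')^2\le2\rho_i(T')^2$. It follows that $\tilde h(T)\le2h(T')+2n\eta^2|T|$. Sum this over the disjoint sets. ∎

**Proof of Theorem 2.** The hypothesis on $B$ ensures $m\ge320\ln(nd)$, $2\le J\le4C_0K$ and $0\le a<n$. The computation consists of matrix products and ridge regressions, so it takes polynomial time.

*Communication.* The integer vector underlying $q(v)$ has $\ell_1$ norm at most $m(1/\epsilon+1)$. There are at most $(2e(1/\epsilon+2))^m$ such vectors, and at most $2\sqrt J+1$ values of $\nu$. Three calls to $q$ therefore need $O(m\log n)$ bits, which is at most $B$ for large $C_0$.

*Final correction.* Condition on everything used to compute $y_1,\dots,y_n$. The vectors $\hat x_i$ are then independent with means $x_i$, so IQ is unbiased. Their mean squared errors are
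$$(J-1)\|x_i-y_i\|^2+J\sum_t\mathbb E\|q(x_i[t])-x_i[t]\|^2 .$$
By (1),
$$n^2\mathcal E(\mathrm{IQ},x)\le J\sum_i\mathbb E\|x_i-y_i\|^2+4Jn\epsilon^2R^2.\tag{2}$$

*Imputation.* For $\theta=\theta^{i,A}$, put
$$\phi(i,A)=\Big\|x_i-\sum_{j\in A}\theta_jx_j\Big\|^2+\eta^2\|\theta\|^2 .$$
The deterministic numbers $\kappa_t=\epsilon^2\sum_{j\le n}(\|x_j[t]\|+R/\sqrt J)^2$ sum to at most $4n\epsilon^2R^2\le\eta^2$. By (1) and Cauchy–Schwarz, with $\theta=\theta^{i,A_t}$,
$$\|(x_i-y_i)[t]\|^2\le2\Big\|\Big(x_i-\sum_{j\in A_t}\theta_jx_j\Big)[t]\Big\|^2+2\kappa_t\|\theta\|^2 .$$
Every $A_t$ is a uniform $a$-set independent of the sketches. In expectation, we may therefore replace each of them by the same uniform set $A$. Summing over $t$ gives
$$\mathbb E\|x_i-y_i\|^2\le2\,\mathbb E\phi(i,A).\tag{3}$$

*Regression.* If $i\in A$, then $\phi(i,A)=\eta^2$. Otherwise, fix $A$ and put $T=A\cup\{i\}$. Let $X$ and $\tilde X$ have columns $x_j$ and $s_j$, respectively, for $j\in T$. Since $|T|\le m/16$, (F3) shows that
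$$\tfrac12\|X\beta\|\le\|\Pi X\beta\|\le\tfrac32\|X\beta\|\quad\text{for all }\beta,$$
except with probability $2e^{-m/32}\le2n^{-10}$.

On this event, no sketch in $T$ is changed by the projection, and (1) gives $\|\tilde X-\Pi X\|\le\eta$. Define
$$f(\beta)=\|X\beta\|^2+\eta^2\|\beta\|^2,\qquad \tilde f(\beta)=\|\tilde X\beta\|^2+\eta^2\|\beta\|^2 .$$
The triangle inequality gives $\tilde f\le5f$ and $f\le9\tilde f$. The vector $e_i-\theta^{i,A}$ minimizes $\tilde f$ subject to $\beta_i=1$. Hence $\phi(i,A)\le45\tilde\rho_i(T)^2$.

Off this event, comparison with $\theta=0$ gives $\eta^2\|\theta^{i,A}\|^2\le\|s_i\|^2\le9R^2$. Thus $\|\theta^{i,A}\|^2\le n^5$ and $\phi(i,A)\le Cn^6R^2$. Since $\eta^2=9R^2/n^5$, Lemma 2 yields
$$\sum_i\mathbb E\phi(i,A)\le90H_l+CR^2/n^3,\qquad l=\lfloor n/(a+1)\rfloor.\tag{4}$$

Finally, $l\le\max\{J,32n/m\}\le J\max\{1,32n/d\}$. Combining (2)–(4) with Lemma 1(i) proves the theorem. ∎

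## B Proof of Theorem 3

The first inequality follows from $\rho_i(S)^2\ge\lambda_{\min}(G_S)$.

**Second inequality.** Take $T$ with $h(T)=H_1$, and delete the indices with $\rho_i(T)=0$. This does not decrease $h$, and the remaining vectors are linearly independent. Relabel them so that $\rho_1\ge\dots\ge\rho_s$. Their dual basis $x_i^*$ within their span has $\|x_i^*\|=1/\rho_i$.

The transference theorem ([13]; see [12, Lemma 2]) states that every $w\in[0,1]^s$ has a rounding $z(w)\in\{0,1\}^s$ with
$$\Big\|\sum_i(w_i-z_i(w))x_i\Big\|\le\operatorname{herdisc}(x).$$
Choose $w$ uniformly, and put $u=w-z(w)$ and $y=\sum_iu_ix_i$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbb E yy^\top$.

For each $l\le s$, the vector $u_{\le l}$ is uniform modulo $\mathbb Z^l$. Its density is therefore at most one, and its differential entropy is nonnegative. Also $u_i=\langle x_i^*,y\rangle$. The Gaussian maximum entropy bound, eigenvalue interlacing and Hadamard's inequality give
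$$(2\pi e)^{-l}\le\det\mathbb E\big[u_{\le l}u_{\le l}^\top\big]\le\prod_{i\le l}\mu_i\prod_{i\le l}\rho_i^{-2}.$$
For decreasing positive sequences, domination of all partial products implies domination of the sums. Hence
$$\frac1{2\pi e}\sum_i\rho_i^2\le\sum_i\mu_i=\mathbb E\|y\|^2\le\operatorname{herdisc}(x)^2 .$$

**Third inequality.** Fix $T$, and start a random walk at $z=0\in[-1,1]^T$. While $S=\{i:|z_i|<1\}$ is nonempty, let $u$ be a unit eigenvector of $G_S$ for its least eigenvalue. Move to $z+\zeta u$, where $\zeta$ has mean zero and takes the two values at which a further coordinate first reaches $\pm1$. The walk ends at a sign vector within $|T|$ steps.

In one step, $\|\sum_iz_ix_i\|^2$ increases in expectation by at most $\Lambda\,\mathbb E\zeta^2/|S|$. The quantity $v=\sum_i(1-z_i^2)\le|S|$ decreases in expectation by $\mathbb E\zeta^2$.

Let $g(v)=v$ for $v\le1$, and $g(v)=1+\ln v$ otherwise. This function is concave, and $g'(v)\ge1/|S|$. Hence $\|\sum_iz_ix_i\|^2+\Lambda g(v)$ is a supermartingale. Some final sign vector therefore has $\|\sum_iz_ix_i\|^2\le\Lambda(1+\ln n)$. ∎

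## C Proofs of the Lower Bounds (Theorems 4, 5 and 6)

For the first two proofs, fix a protocol $Q$ and put $E=n^2\sup_{y\in\mathcal N(x)}\mathcal E(Q,y)$, which we may assume is finite. Let $U$ be a Haar orthogonal matrix independent of $\omega$. Let $M_i$ be the message of client $i$ on input $Ux_i$. Its entropy given $\omega$ is at most $B$ bits.

Let $F_S$ be $n$ times the output on $(\mathbf 1_{i\in S}Ux_i)_i$, and let $x_S=\sum_{i\in S}x_i$. Then $F_S$ is a function of $\omega$ and $(M_i)_{i\in S}$, and
$$\mathbb E\|F_S-Ux_S\|^2\le E.\tag{5}$$

**Proof of Theorem 4.** As in Appendix B, $H_1$ is attained by a linearly independent set. Keep the half with the largest distances, rounding up. This gives a set $T$ with $|T|\le\lceil d/2\rceil$ and $h(T)\ge H_1/2$.

Choose $S\subseteq T$ uniformly, and let $\varepsilon_i=2\cdot\mathbf 1_{i\in S}-1$. Define $\hat X_i=2\,\mathbb E_S[\varepsilon_iF_S]$. Since $2\,\mathbb E_S[\varepsilon_iUx_S]=Ux_i$, Bessel's inequality and (5) give
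$$\sum_{i\in T}\mathbb E\|\hat X_i-Ux_i\|^2\le4E.\tag{6}$$

Fix $i$ and reveal $W=(Ux_j)_{j\in T\setminus\{i\}}$. The unknown part of $Ux_i$ is uniform on a sphere of radius $\rho_i(T)$ in a subspace of dimension $D=d-|T|+1\ge d/2$. In a basis determined by $W$, write it as $\rho_i(T)\Theta$, where $\Theta$ is independent of $(W,\omega)$.

The estimate $\hat X_i$ is a function of $Y=(M_i,W,\omega)$. Its error is therefore at least $\rho_i(T)^2(1-\gamma)$, where $\gamma=\mathbb E\|\mathbb E[\Theta\mid Y]\|^2\le1$.

Let $\chi$ be an independent chi variable with $D$ degrees of freedom. Then $Z=\chi\Theta$ is standard Gaussian and $I(Z;Y)\le B$. The Gaussian Poincaré inequality gives $(\mathbb E\chi)^2\ge D-1$. By (F4),
$$D-(D-1)\gamma\ge\mathbb E\|Z-\mathbb E[Z\mid Y]\|^2\ge D\,4^{-B/D}.$$
Thus $1-\gamma\ge4^{-B/D}-1/D\ge16^{-B/d}-2/d$. Substitution in (6) completes the proof. ∎

For Theorem 5, we first show that an accurate unbiased protocol forces every subset of the data to lie near a low-dimensional subspace. Put $p=B/d$.

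**Lemma 3.** *If $Q$ is unbiased on $\mathcal N(x)$, then every $S\subseteq[n]$ admits a subspace $V$ with*
$$\dim V\le10p|S|,\qquad\sum_{i\in S}\operatorname{dist}(x_i,V)\le12\sqrt{pE|S|}.$$

*Proof.* Write a standard Gaussian $d\times d$ matrix in polar form as $\Gamma=UP$. The factors are independent, and $\mathbb EP=\mu I$ for some $\mu>0$. A uniformly chosen singular value of $\Gamma$ has mean $\mu$, second moment $d$ and fourth moment $d(2d+1)$. Hölder's inequality gives $\mu^2\ge d^2/(2d+1)\ge d/3$. By Jensen's inequality, every matrix $A$ satisfies
$$\mathbb Ee^{\langle A,U\rangle}\le\mathbb Ee^{\langle A,\Gamma\rangle/\mu}\le e^{3\|A\|_F^2/(2d)}.$$

Let $\hat U=\mathbb E[U\mid(M_i)_{i\in S},\omega]$ and $N=\mathbb E[\hat U^\top\hat U]$. Apply the Donsker–Varadhan inequality to each posterior of $U$, with $A=d\hat U/3$. It shows that the posterior's divergence from Haar measure is at least $d\|\hat U\|_F^2/6$ nats. The average divergence is at most $B|S|\ln2$, so
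$$\operatorname{tr}N\le5p|S|.$$
Let $V$ be spanned by the eigenvectors of $N$ with eigenvalue above $1/2$. Then $\dim V\le10p|S|$.

Fix $T\subseteq S$ and $w\in\mathbb R^d$. Conditioning on the messages and then using unbiasedness gives
$$\mathbb E\langle F_T,\hat Uw\rangle=\mathbb E\langle F_T,Uw\rangle=\langle x_T,w\rangle .$$
Also $\mathbb E\langle Ux_T,\hat Uw\rangle=x_T^\top Nw$. Subtracting, and applying Cauchy–Schwarz and (5), we obtain
$$|x_T^\top(I-N)w|\le\sqrt{E\,w^\top Nw}.$$
For $u\in V^\perp$, choose $w\in V^\perp$ with $(I-N)w=u$. Then $w^\top Nw\le4u^\top Nu$. Apply the inequality to the indices with $\langle x_i,u\rangle>0$, and then to the remaining indices. This gives
$$\sum_{i\in S}|\langle x_i,u\rangle|\le4\sqrt{E\,u^\top Nu}.$$
Averaging over a standard Gaussian $u\in V^\perp$ yields
$$\sqrt{2/\pi}\sum_{i\in S}\operatorname{dist}(x_i,V)\le4\sqrt{5pE|S|},$$
which implies the claim. ∎

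**Proof of Theorem 5.** Fix disjoint sets $T_1,\dots,T_k$ and a threshold $t>0$. Put $S_j=\{i\in T_j:\rho_i(T_j)\ge t\}$, $S=\bigcup_jS_j$ and $s=|S|$. Take $V$ from Lemma 3, and let $r=\dim V$.

We claim that each $S_j$ has at most $2r$ vectors at distance less than $t/2$ from $V$. Suppose instead that these vectors form a set $W$ of size $w>2r$. They are linearly independent and satisfy $\rho_i(W)\ge t$, so (F1) gives $\operatorname{tr}G_W^{-1}\le w/t^2$. By (F2), the smallest $w-r$ eigenvalues of $G_W$ sum to less than $wt^2/4$. Cauchy–Schwarz then gives
$$\operatorname{tr}G_W^{-1}>\frac{4(w-r)^2}{wt^2}>\frac w{t^2},$$
a contradiction.

Hence at least $s-2rk\ge s-20pks\ge s/2$ vectors of $S$ are at distance at least $t/2$ from $V$. Lemma 3 gives $st/4\le12\sqrt{pEs}$, that is, $st^2\le48^2pE$.

Since $t$ was arbitrary, the $l$th largest of all the numbers $\rho_i(T_j)^2$ is at most $48^2pE/l$. Summing over $l\le n$ gives $H_k\le48^2pE(1+\ln n)$. ∎

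**Proof of Theorem 6.** Assume the dataset is not zero. Choose $S$ attaining $\Lambda$, and put $s=|S|$ and $\lambda=\lambda_{\min}(G_S)>0$. Then $s\le d$, and $\|x_i\|^2\le\Lambda$ for all $i$.

Let $A=\Gamma/(3\sqrt d)$, where $\Gamma$ is a standard Gaussian $d\times d$ matrix. Since $G_S\succeq\lambda I$, we can write $Ax_i=W_i+Z_i$ for $i\in S$, where the $Z_i$ are i.i.d. $N(0,\lambda I/(9d))$ and independent of $W=(W_i)_{i\in S}$.

Run the protocol after each client projects $Ax_i$ onto the ball of radius $R$. Project the output onto the ball of radius $s\sqrt\Lambda$. When $\|A\|\le1$, the inputs are unchanged and the error does not increase.

Given $(W,\omega)$, the values of $(Z_i)_{i\in S}$ that produce a fixed transcript form a product set. The $Z_i$ therefore remain independent given $W$, $\omega$ and the transcript. So the least mean squared error for their sum equals the sum of the individual least mean squared errors. By (F4) in dimension $sd$, it is at least $4^{-b}s\lambda/9=4^{-b}\Lambda/9$.

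By (F3), $\Pr(\|A\|>1)\le e^{-d/2}$ and $\mathbb E(1+\|A\|)^4\le C$. The distance from the output to $\sum_{i\in S}Ax_i$ is always at most $s\sqrt\Lambda(1+\|A\|)$. By Cauchy–Schwarz, the event $\|A\|>1$ contributes at most $Cd^2e^{-d/4}\Lambda$ to the mean squared error.

For large $d$, some contraction therefore has error at least $4^{-b}\Lambda/18$. Theorem 3 completes the proof. ∎

## D Proof of Theorem 7

Scale so that $R=1$. Put
$$L=\lfloor\tfrac14\log_3n\rfloor,\qquad s=\lfloor L/(8b)\rfloor,\qquad r=\lfloor n/s\rfloor .$$
Form $r$ groups of $s$ clients, and give the remaining clients the zero vector. Every client in group $g$ holds
$$v_g=d^{-1/2}\sum_{l=1}^L3^{-l}\xi^g_l,\qquad\xi_l^g\in\{\pm1\}^d .$$
Thus $1/6\le\|v_g\|\le1/2$. Under the prior $P_j$, the digits $\xi_l^g$ with $l<j$ are shared by all groups. Subject to this, all digits are independent and uniform.

**A scale on which $Q$ is inaccurate.** Let $M_g$ collect the messages of group $g$. The law of $(\xi^g,M_g,\omega)$ is the same under every $P_j$. By the chain rule,
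$$\sum_{j=1}^LI(\xi_j^g;M_g\mid\xi^g_{<j},\omega)\le sbd\le Ld/8 .$$
Fix $j$ for which the summand, averaged over $g$, is at most $d/8$. Put $\delta=3^{-j}\ge n^{-1/4}$.

Work under $P_j$, and reveal $\omega$ and the shared digits. The pairs $(v_g,M_g)$ are then independent. Hence the Bayes risk for $n\bar x=s\sum_gv_g$ is $s^2$ times the sum of the Bayes risks for the $v_g$.

The coordinates of the digits $\xi_j^g$ have average conditional entropy at least $7/8$. This exceeds the binary entropy of $1/4$. By Fano's inequality, any guess of these coordinates therefore has average error probability at least $1/4$.

After the shared part is subtracted, each coordinate of $v_g$ has the sign of its $j$th digit and magnitude at least $\delta/(2\sqrt d)$. Each wrong sign thus costs at least $\delta^2/(4d)$. Some dataset $x$ in the support of $P_j$ consequently satisfies
$$n^2\mathcal E(Q,x)\ge s^2r\delta^2/16.\tag{7}$$

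**The discrepancy of $x$.** Any two of the $v_g$ are within distance $3\delta$. In any subset, first cancel pairs from the same group. At most $r$ nonzero vectors remain. Pair these, give the two members of each pair opposite signs, and orient the pairs independently at random. At most one vector is unpaired. For large $n$ we have $r\delta^2\ge1$, so
$$\operatorname{herdisc}(x)^2\le\tfrac92r\delta^2+\tfrac14\le5r\delta^2.\tag{8}$$

**A protocol tailored to $\mathcal N(x)$.** This protocol knows $\delta$ and the groups. It decodes a grid point from a hash and a nearby reference vector, in the manner of [6]. Each client reports whether its input is zero. If the input is nonzero, the client does two further things independently.

1. With probability $1/\log n$, it describes its input to accuracy $\delta$, using $O(d\log n)$ bits.
2. It draws an integer $\ell\ge0$ with $\Pr(\ell\ge l)=2^{-l}$ and rounds its input stochastically to the grid $2^{-\ell}\delta d^{-1/2}\mathbb Z^d$. It sends $\ell$ and an independent public random hash of the grid point, of length $(\ell+6)d$.

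The expected message length is at most $b_0d$ for an absolute constant $b_0$.

If no description from step 1 arrives, the server outputs zero. With $w$ nonzero inputs, this case contributes at most $w^2e^{-w/\log n}=O(\log^2n)$ to the squared error of the sum.

Otherwise, the server has a point within $5\delta$ of every client's grid point. A volume bound shows that this ball contains at most
$$\big(5.5\sqrt{2\pi e}\,2^\ell\big)^d\le2^{(\ell+5)d}$$
points of the grid at level $\ell$. The server picks one with the reported hash, and is wrong with probability at most $2^{-d}$ per client. These failures contribute $O(n^32^{-d})$.

For a group with $u\ge1$ nonzero inputs, the server uses $u$ times the grid point of its first member with the largest $\ell$. The errors of the true grid points are independent across groups and have mean zero. Each group contributes at most
$$u^2\delta^2\,\mathbb E\,4^{-\max\ell}\le u^2\delta^2\sum_{l\ge0}4^{-l}e^{-u2^{-l-1}}\le C\delta^2 .$$

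Since $d\ge n$ and $r\delta^2\ge c\sqrt n/\log n$, we conclude that $n^2\mathrm{OPT}_{bd}(x)\le Cr\delta^2$. Together with (7), (8) and $s\ge c_b\log n$, this proves the theorem. ∎

## E Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** By Lemma 1(i), the bound of Theorem 2 for $x$ holds throughout $\mathcal N(x)$. Its last term is absorbed because $H_K\ge R^2/n^2$. Since $n\le d$,
$$\sup_{y\in\mathcal N(x)}\mathcal E(\mathrm{IQ},y)\le CKH_K/n^2.\tag{9}$$

For (a), $K\le C_b\log n$, so $KH_K\le C_b\log^2n\cdot H_1$. Theorem 4 gives $\mathrm{OPT}_B(x)\ge c_bH_1/n^2$. These two bounds give the competitive ratio, and Theorem 3 converts them into the discrepancy bounds.

For (b), $K\le k\lceil\log n\rceil$, so $KH_K\le C\log^2n\cdot kH_k$. This and (9) give the upper bound. If $d/B\ge40$, apply Theorem 5 with $k_0=\lfloor d/(40B)\rfloor$, and use $H_k\le160H_{k_0}$ and $d/B\ge k/2$. Otherwise $kH_k\le1600H_1$, and Theorem 4 applies because the hypothesis on $B$ forces $d\ge64$. Dividing (9) by the lower bound gives the competitive ratio. ∎

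**Proof of Corollary 1.** Condition on the current iterate. Let $V$ be spanned by the true gradient and the top $r$ eigenvectors of the gradient covariance. By Theorem 2 and Lemma 1(ii), the expected quantization error is at most
$$C\Big(\frac{K^2(r+1)R^2}{n^2}+\frac{KR^2}{n}\sum_{j>r}j^{-\alpha}\Big).$$
For $r=\lceil(n/K)^{1/\alpha}\rceil$, this is at most $C_\alpha R^2(K/n)^{2-1/\alpha}$.

IQ is unbiased given the clients' gradients, so this error adds to the sampling variance $\sigma^2/n$. The server thus has an unbiased gradient oracle of variance at most $\Delta^2$. For such an oracle, projected SGD with averaging has expected excess loss $O(LD^2/\tau+D\Delta/\sqrt\tau)$ [2, Theorem 6.3]. ∎
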